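# Sample complexity of multiple interventions in summary causal graphs of time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** An effect that is identifiable from a summary causal graph can still require a prohibitive amount of data when it involves many interventions. We study how much, for time series with finitely many values and bounded lags, observed in independent runs in which every treatment value has probability bounded below at each step. For interventions sustained over $n$ steps and identifiable by common backdoor, the sample complexity is bounded in $n$ if no mediator lies on a cycle of the graph. Otherwise it is exponential in $n$ when mechanisms may change over time, and polynomial when they are time-invariant. Under time invariance, a polynomial bound holds for every identifiable effect, even with hidden confounding, and without mixing, state coverage or observability assumptions. For a time-invariant system with one state series taking $S\ge2$ values, and treatments that depend only on the recorded past, we find the exact minimax orders for large $n$ and small error $\varepsilon$. They are $n^S/\varepsilon^2$ if the state is observed. If it is hidden, they are $n^{4S-4}/\varepsilon^2$ for a single effect and $n^{4S-3}/\varepsilon^2$ for joint effects. Constants depend on the graph, alphabets, lag bound and overlap.

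## 1 Introduction

Interventions on a monitored system are rarely isolated: a drug is taken daily, and a thermostat is held at a setting for hours. Consider the house used as an example by Yvernes et al. (2025a). The outside temperature acts on the kitchen, the living room and the bathroom. The living room exchanges heat with the kitchen and the bathroom, and heats the office. Each series also depends on its own past. One may ask for the temperature of the office after those of the kitchen and the living room have been controlled for $n$ steps.

Answering from observations takes a formula for the effect, and enough data to evaluate it. Yvernes et al. characterize when a common backdoor formula exists, for any number of interventions, given only a summary causal graph. Their main criterion is the same with and without *consistency throughout time*. The formula, however, conditions on the whole sequence of treatments, whose probability can be exponentially small. It leaves open whether the effect can be computed from a realistic sample.

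We answer this question for finite alphabets and bounded lags, assuming that each treatment value has probability bounded below at each step. For sustained interventions identifiable by common backdoor, the number of observations needed behaves as follows (Theorems 1 and 3).

| | No mediator on a cycle | Some mediator on a cycle |
|---|---|---|
| Mechanisms may change | bounded in $n$ | exponential in $n$ |
| Mechanisms are time-invariant | bounded in $n$ | polynomial in $n$, unbounded |

Time invariance therefore removes the exponential cost, although the planned sequence of treatments may never occur in the data. The reason is an extrapolation inequality. If two time-invariant systems with $S$ states have effects within $\eta$ for all plans of at most $2S-2$ steps, their effects for plans of $n$ steps are within $C_Sn^{2S-2}\eta$ (Theorem 2). A separate argument shows that, under time invariance, every identifiable effect has polynomial sample complexity (Theorem 4). Finally, we find the exact exponents for a single state series, observed or hidden (Theorem 5). These are the minimax rates of off-policy evaluation in finite, time-homogeneous Markov decision processes, fully or partially observed, when the number of states is fixed and only one-step overlap is assumed.

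Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 allows mechanisms to change, Section 5 treats time-invariant mechanisms, and Section 6 concludes. Proofs are in the Supplementary Material.

## 2 State of the art

Identification from summary causal graphs is studied by Assaad et al. (2024) for one intervention and by Yvernes et al. (2025a,b) for several. Jahn et al. (2025) show that identifiability in a known periodic graph can be decided on a bounded window. None of these works bounds a sample size. Bhattacharyya et al. (2020) do so for an intervention on one variable in a known graph, under strong positivity.

For sequences of treatments, identification goes back to Robins (1986). The exponential cost of reweighting trajectories is known as the curse of horizon (Jiang and Li, 2016; Liu et al., 2018). With observed states, polynomial bounds are known in terms of the ratio between state distributions under the plan and in the data (Kallus and Uehara, 2020). One-step overlap does not keep this ratio bounded. Li et al. (2021) remove the dependence on the horizon when the learner chooses the actions. With hidden states, positive results assume mixing (Hu and Wager, 2023) or quantitative observability and coverage (Liu et al., 2022; Zhang and Jiang, 2024). Exponential lower bounds use combination locks (Krishnamurthy et al., 2016), as does ours in Theorem 1. To our knowledge, the rates of Theorem 5, which need none of these conditions, are new.

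Theorem 2 is a quantitative form of the classical fact that short words determine a probabilistic automaton (Paz, 1971). Its proof combines two familiar devices. One is the orthogonalization of a Krylov space, used for automata by Kiefer and Wachter (2014). The other is the comparison of a family of matrices in two norms, from the theory of the joint spectral radius (Bochi, 2003), where related uniform growth bounds were conjectured by Epperlein and Wirth (2025). Our lower bounds for hidden states adapt moment matching for finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020).

## 3 Context

### 3.1 Causal graphs in time series

There are $p$ series, each with values in $\{0,\dots,q-1\}$, where $q\ge2$. A *full-time causal graph* (FTCG) is an acyclic graph on the variables $V_t$ whose edges have lags in $\{0,\dots,\gamma\}$, where $\gamma\ge1$. Its *summary causal graph* (SCG) has an edge $U\to V$ when some $U_s\to V_t$ is present. A *candidate* for an SCG $\mathcal G^s$ is an FTCG whose summary is $\mathcal G^s$. The sets $\mathrm{Pa}$, $\mathrm{Anc}$ and $\mathrm{Desc}$ are taken in $\mathcal G^s$, and the last two contain their argument. A self-loop counts as a directed cycle.

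**Definition 1 (Model).** A model consists of a candidate FTCG, an arbitrary law for the *initial window* (times $1-\gamma,\dots,0$), and a *mechanism* for each $V_t$ with $t\ge1$. A mechanism is a conditional law given the parents, and it may ignore some of them.

Some series may be hidden. The analyst knows $\mathcal G^s$, $q$ and $\gamma$, but not the FTCG. We fix a set $\mathbf X$ of treatment series and a number $0<\delta<1/q$.

**Assumption 1 (Overlap).** Every mechanism of a treatment gives probability at least $\delta$ to each value.

This is assumed throughout. Other mechanisms may be deterministic.

**Assumption 2 (Consistency throughout time).** The edges and the mechanisms are the same at all times $t\ge1$.

Yvernes et al. use this name for a condition on the graph alone. Ours is stronger, and Theorem 1 shows that the difference matters.

### 3.2 Problem setup

A *record* gives the observed series over an interval of times, in a run without intervention. Different records come from independent runs. A *design* fixes their intervals in advance, and its *size* is their total number of time steps.

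**Definition 2 (Sample complexity).** Given a class of models and a family of effects with horizon $n$, $T(n,\varepsilon)$ is the least $T$ with the following property. For each effect, some design of size at most $T$ and some estimator have error at most $\varepsilon$ with probability at least $2/3$ in every model.

**Problem.** Determine from the SCG how $T(n,\varepsilon)$ grows with $n$.

We take $0<\varepsilon<1/2$. The positive constants $c,C,n_0,\varepsilon_0$ may change from line to line. They depend on the SCG, the observed series, the alphabet sizes, $\gamma$ and $\delta$, but never on $n$ or $\varepsilon$.

Write $H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$, so that $\|P-P'\|_1\le2H(P,P')$. All our upper bounds use the minimum Hellinger distance estimator of Beran (1977).

**Lemma 1.** Take $N$ records of the same interval, each with law $P_\theta$ on at most $m$ points, and let $\hat P$ be their empirical law. Let $\hat\theta$ minimize $H(P_{\hat\theta},\hat P)$ over the class, up to $N^{-1/2}$. With probability at least $2/3$, $H(P_{\hat\theta},P_\theta)\le5\sqrt{m/N}$.

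The estimate of an effect is its value in the model $\hat\theta$.

## 4 Without consistency throughout time

### 4.1 Mediators and common backdoor

Fix an outcome $Y\in\mathrm{Desc}(\mathbf X)\setminus\mathbf X$. The *sustained effects* of horizon $n$ are the probabilities
$$P\big(Y_n=y\mid\mathrm{do}(\mathbf X_1=x_1,\dots,\mathbf X_n=x_n)\big).$$

**Definition 3 (Mediators).** Let $A$ be the set of ancestors of $Y$ in $\mathcal G^s\setminus\mathbf X$, including $Y$. The *mediators* are the series of $R=A\cap\mathrm{Desc}(\mathbf X)$. We also put $K=\mathrm{Anc}(\mathbf X)\cap\mathrm{Desc}(\mathbf X)$.

**Assumption 3.** (i) No mediator is an ancestor of $\mathbf X$. (ii) $Y$ and the series of $K\cup\mathrm{Pa}(K)$ are observed.

Part (ii) is automatic under causal sufficiency. Part (i) is the criterion of Yvernes et al. for these effects.

**Proposition 1.** Suppose that all series are observed.

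1. Sustained effects are identifiable by common backdoor if and only if Assumption 3(i) holds.
2. If $\mathbf X$ is a single series and Assumption 3(i) fails, then $T(n,\varepsilon)=\infty$ for $\varepsilon\le\varepsilon_0$, with or without Assumption 2.

**Lemma 2.** Under Assumption 3, the sustained effects of horizon $k$ in two models differ by at most $3\delta^{-k|\mathbf X|}\|P-P'\|_1$, where $P$ and $P'$ are the laws of a record of times $1-\gamma,\dots,k$.

### 4.2 A dichotomy

**Theorem 1.** Under Assumption 3, consider sustained effects and allow mechanisms to change over time.

1. If no mediator lies on a directed cycle, then $T(n,\varepsilon)\le C/\varepsilon^2$ for all $n$.
2. Otherwise, $q^n/3\le T(n,\varepsilon)\le C^n/\varepsilon^2$.

The lower bound holds even if the edges are the same at all times and only one mechanism changes, at one time.

A cycle of mediators can remember whether the whole plan has been followed. A change of mechanism can then stay invisible in every run that departed from the plan.

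## 5 With consistency throughout time

### 5.1 From short plans to long plans

A *system with $S$ states* consists of a probability row vector $\mu$, stochastic $S\times S$ matrices $M_a$ indexed by a finite alphabet, and a vector $\beta\in[0,1]^S$. To a word $w=a_1\cdots a_k$ it assigns $f(w)=\mu M_{a_1}\cdots M_{a_k}\beta$. Under Assumption 2, sustained effects have this form, with treatments as letters.

**Theorem 2 (Extrapolation).** For any two systems with $S\ge2$ states over the same alphabet, and all $n\ge1$,
$$\max_{|w|\le n}|f(w)-f'(w)|\le C_S\,n^{2S-2}\max_{|w|\le2S-2}|f(w)-f'(w)|.$$
The constant depends only on $S$, and the exponent cannot be lowered.

The proof sorts the directions reached by short words according to how weakly they are reached. Each new direction costs at most a factor $n$. If it is not much weaker than the previous one, the previous bound suffices. If it is much weaker, the earlier directions span an almost invariant space, and errors can only leak out of that space at a linear rate.

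### 5.2 Polynomial sample complexity

**Theorem 3.** Under Assumptions 2 and 3, consider sustained effects.

1. If no mediator lies on a directed cycle, then $T(n,\varepsilon)\le C/\varepsilon^2$.
2. Otherwise, with $S=q^{\gamma|A\cup\mathbf X|}$, for $n\ge n_0$ and $\varepsilon\le\varepsilon_0$,
$$c\,n^{q}/\varepsilon^2\le T(n,\varepsilon)\le C\,n^{4S-4}/\varepsilon^2 .$$

The upper bound in 2 only uses records whose length does not depend on $n$.

A polynomial bound holds far beyond backdoor adjustment. Call an effect *identifiable* if it has the same value in any two models of the class whose observed series have the same law.

**Theorem 4.** Take any SCG and any set of observed series, under Assumption 2. There are constants $k,c,C$ with the following property. Consider any interventions at times in $\{1,\dots,n\}$ and any event on the variables up to time $n$. If the probability of the event under the interventions is identifiable, it can be estimated within $\varepsilon$, with probability at least $2/3$, from $\lceil C(n/\varepsilon)^c\rceil$ records of times $1-\gamma,\dots,k$.

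The bound on lags is needed. In the SCG $X\to Y$ with lags up to $n-1$, let $Y_t$ be an unknown bit times the indicator that the last $n$ treatments equal 1. With uniform treatments, $T$ time steps reveal the bit with probability at most $Tq^{-n}$.

### 5.3 Exact rates for one state series

Consider a state series $L$ with $S$ values, and a treatment $X$ and an outcome $Y$ with $q$ values each. First $L_0$ is drawn from $\mu$. At each time $t\ge1$:

- $X_t$ is drawn by a rule that may depend on $t$ and on the recorded past, and gives probability at least $\delta$ to each value;
- $(L_t,Y_t)$ is drawn from a fixed kernel $\kappa(\cdot\mid L_{t-1},X_t)$.

The law $\mu$, the kernel and the treatment rule are unknown. The series $X$ and $Y$ are recorded, and $L$ is either recorded or hidden. Feedback into the treatment is allowed here because the order within a step is known.

A *single effect* is $P(Y_n=y\mid\mathrm{do}(x_1,\dots,x_n))$. A *joint effect* is the probability of an event on the recorded variables up to time $n$ when treatments follow a given policy. The policy may be a fixed sequence or may depend on the recorded past.

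**Theorem 5.** Let $S\ge2$, $n\ge n_0$ and $\varepsilon\le\varepsilon_0$. Up to constant factors, $T(n,\varepsilon)$ equals:

| | Single effects | Joint effects |
|---|---|---|
| $L$ recorded | $n^{S}/\varepsilon^2$ | $n^{S}/\varepsilon^2$ |
| $L$ hidden | $n^{4S-4}/\varepsilon^2$ | $n^{4S-3}/\varepsilon^2$ |

The upper bounds are attained by fitting one model to records that end at time $2S$, and they hold simultaneously for all effects of the family. The lower bounds hold with independent uniform treatments in the data and a fixed sequence as the plan.

In particular, at the sample size for joint effects, a policy that is optimal in the fitted model is $2\varepsilon$-optimal, with probability at least $2/3$, for any reward in $[0,1]$ computed from the recorded trajectory.

## 6 Conclusion

For sustained interventions with a common backdoor set, finite alphabets, bounded lags and overlap, one feature of the SCG decides whether the amount of data must grow with the number of interventions. When it must, time invariance of the mechanisms makes the growth polynomial rather than exponential. The constants can be large. For a general SCG we only bracket the exponent, and our upper bounds use independent runs rather than one long run.

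In the house of Section 1, take the kitchen and the living room as treatments. The office is the only mediator. It is not an ancestor of the treatments, so a common backdoor set exists for every $n$. It has a self-loop, so in the worst case the effect on a discretized temperature needs exponentially many observations if the house may change over time, and polynomially many if it does not.

# Supplementary Material

All lower bounds use the two-point argument. If the effects in two models differ by more than $2\varepsilon$, a successful estimator forces the two laws of the data to be at total variation distance at least $1/3$. By Pinsker's inequality, their Kullback–Leibler (KL) divergence is then at least $2/9$. In our constructions, edges of $\mathcal G^s$ that are not mentioned are placed at lag 1 and ignored, and series that are not mentioned are constant.

## A Proof of Section 3

**Proof of Lemma 1.** For $u>0$ we have $(\sqrt{\hat u}-\sqrt u)^2\le(\hat u-u)^2/u$. Hence $\mathbb E\,H(\hat P,P_\theta)^2\le m/N$, and $H(\hat P,P_\theta)\le\sqrt{3m/N}$ with probability at least $2/3$. On that event, $H(P_{\hat\theta},P_\theta)\le2H(\hat P,P_\theta)+N^{-1/2}\le5\sqrt{m/N}$. ∎

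## B Proofs of Section 4

### B.1 Proof of Proposition 1

*Part 1.* The *cone of descendants* is the set of variables that descend from an intervention in some candidate. By Theorem 1 of Yvernes et al. (2025a), a common backdoor set exists if and only if no candidate has a collider-free backdoor path from an intervention to $Y_n$ that stays in the cone and avoids the other interventions.

Such a path has all its times in $\{1,\dots,n\}$, so only its first vertex belongs to a treatment series. Its source, which is its fork or $Y_n$, thus belongs to a mediator that is an ancestor of $\mathbf X$.

Conversely, from such a mediator, take a directed tree in $\mathcal G^s\setminus\mathbf X$ that reaches $Y$ and a parent of a treatment. Place the tree and the edge into that treatment at time $n$. They contain a path of the required kind.

*Part 2.* Let $\mathbf X=\{X\}$. Take a shortest path from $X$ to a mediator that is an ancestor of $X$, and let $L$ be its second vertex. In $\mathcal G^s\setminus X$ there is a directed tree from $L$ that reaches $Y$ and a parent $U$ of $X$. Let all series of the tree copy $L_t$ instantaneously.

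Let the channel $\Gamma$ keep its input with probability $1-q\delta$ and otherwise output a uniform value. In one model, $X_t$ is uniform and $L_t=\Gamma(X_t)$. In the other, $L_t$ is uniform and $X_t=\Gamma(U_t)$. Both have a zero initial window and satisfy Assumptions 1 and 2. They have the same law because $\Gamma$ is symmetric. The probabilities of $Y_n=x_n$ under the plan differ by $(1-q\delta)(1-1/q)>0$. ∎

### B.2 Proof of Lemma 2

Put $Z=\mathrm{Pa}(K)\setminus K$. It contains no descendant of $\mathbf X$, since a parent of $K$ that descends from $\mathbf X$ is in $K$. Let $\zeta$ consist of the initial window of $K\cup Z$ and the values of $Z$ at times $1,\dots,k$.

Write each variable as a function of its parents and an independent noise. Let $\xi$ collect the noises of $K$, and let $\xi'$ collect the other noises and the initial window. Then $\zeta$ is a function of $\xi'$. So is the value $Y_k(x)$ of $Y_k$ under the plan $x$, because $\mathrm{Pa}(A)\subseteq A\cup\mathbf X$ and $A\cap K=\emptyset$. The treatment sequence is a function of $(\zeta,\xi)$, so it is independent of $Y_k(x)$ given $\zeta$. Given $\zeta$, the series of $K$ follow their mechanisms, so $P(x\mid\zeta)\ge\delta^{k|\mathbf X|}$. The effect therefore equals
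$$\sum_\zeta P(\zeta)\,m(\zeta),\qquad m(\zeta)=P(Y_k=y\mid x,\zeta).$$

Define undefined conditional probabilities arbitrarily in $[0,1]$. The effects in two models differ by at most $\|P-P'\|_1+\sum_\zeta P(\zeta)|m(\zeta)-m'(\zeta)|$. Moreover,
$$P(x,\zeta)\,|m(\zeta)-m'(\zeta)|\le|P(y,x,\zeta)-P'(y,x,\zeta)|+|P(x,\zeta)-P'(x,\zeta)|.$$
Use $P(\zeta)\le\delta^{-k|\mathbf X|}P(x,\zeta)$ and sum over $\zeta$. ∎

### B.3 Embedding a chain in a cycle

**Lemma 3.** Suppose that Assumption 3(i) holds and that a mediator lies on a directed cycle. There are a treatment $X$ and a candidate FTCG, with the same edges at all times, with the following property. Any chain $(L_t)$ on $\{0,\dots,q-1\}$, with fixed $L_0$ and transitions depending on $(L_{t-1},X_t)$, is realized by a model with independent uniform treatments and $Y_t=L_t$. Every non-treatment series is constant or copies $X_t$ or $L_t$. The transition of the chain is the only mechanism that may depend on $t$.

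*Proof.* Let $\Sigma$ be the strongly connected component of the mediator. It contains no treatment. Take a shortest path $\pi_1$ from $\mathbf X$ to $\Sigma$, going from $X$ to a series $L$. Take a cycle through $L$, and a shortest path $\pi_2$ from this cycle to $Y$ in $\mathcal G^s\setminus\mathbf X$.

The vertices of $\pi_1$ other than $L$ are ancestors of $\Sigma$ outside $\Sigma$. They therefore lie neither on the cycle nor on $\pi_2$. The path $\pi_2$ meets the cycle only at its start.

Give lag 1 to the edge of the cycle that enters $L$, and lag 0 to the other edges of these three pieces. The instantaneous edges form a tree. Copy $X_t$ along $\pi_1$, and copy $L_t$ along the cycle and $\pi_2$. Initialize the series of the cycle at $L_0$. The mechanism of $L_t$ then has access to $X_t$ and $L_{t-1}$. ∎

### B.4 Proof of Theorem 1

*Part 1.* Consider a directed path in the FTCG from a treatment variable to $Y_n$ that meets no other treatment variable. After its first vertex it visits only mediators, and no series twice. It thus spans at most $\gamma|R|$ steps.

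With $k=\min(n,\gamma|R|+1)$, the effect is therefore that of the last $k$ interventions alone. Move the origin of time to $n-k$, which is allowed because initial laws are arbitrary. Lemmas 1 and 2, applied to records of $k+\gamma$ steps, give the bound.

*Part 2.* The upper bound follows from the same lemmas with $k=n$ and $m\le q^{p(n+\gamma)}$.

For the lower bound, use Lemma 3 with $L_0=1$ and $L_t=\mathbf 1\{L_{t-1}=1,\ X_t=1\}$. Let a second model differ only by setting $L_n=0$. Under the plan of all ones, the probabilities of $Y_n=1$ are 1 and 0. Without intervention, the two runs can be coupled to agree unless $X_1=\dots=X_n=1$. A design of size $T$ has at most $T$ records, so its two laws are at distance at most $Tq^{-n}$. ∎

## C Proofs of Section 5

### C.1 A growth lemma

Let $E$ be a Euclidean space of dimension $d$ with norm $|\cdot|$. Let $\|\cdot\|$ be another norm with $B^{-1}|z|\le\|z\|\le B|z|$. Let $M_{a,o}$ be linear maps, indexed by $a$ in a finite set and $o$ in a finite set $O$, such that
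$$\Big\|\sum_{o}M_{a,o}z_o\Big\|\le\max_o\|z_o\|\quad\text{for all }a\text{ and }(z_o).\tag{1}$$
For a word $w$ of pairs $(a,o)$, let $M_w$ be the corresponding product. Let $G\subset E$ be finite, let $\beta$ be an element of $G$ of largest Euclidean norm, and let $\alpha$ be a linear form. Define
$$W_0=\{s\beta:|s|\le1\},\qquad W_{t+1}=\Big\{\sum_oM_{a,o}z_o:\ a\text{ arbitrary},\ z_o\in W_t\Big\},$$
$$W=\bigcup_{t\le n}W_t,\qquad\eta=\max\{|\alpha(M_wg)|:\ g\in G,\ |w|\le d-1\}.$$

**Lemma 4.** With $C$ depending only on $d$, $B$ and $|O|$:

1. $|\alpha(v)|\le Cn^{d-1}\eta$ for all $v\in W$.
2. Suppose that $d\ge2$, $\rho\ge1$, and $\mathrm{dist}(v,\mathbb R\beta)\le\rho\max_{g\in G}\mathrm{dist}(g,\mathbb R\beta)$ for all $v\in W$. Then $|\alpha(v)|\le C\rho\,n^{d-2}\eta$ for all $v\in W$.

*Proof.* Distances are Euclidean. We may assume $\beta\ne0$. By (1), each $M_{a,o}$ has Euclidean operator norm at most $B^2$.

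**Step 1: a greedy basis.** Put $u_1=\beta$ and $E_0=\{0\}$. Suppose that $u_1,\dots,u_j$ are orthogonal and span $E_j$. The *candidates at stage $j$* are the elements of $G$ and the vectors $M_{a,o}u_i$ with $i\le j$. If they all lie in $E_j$, stop and put $r=j$. Otherwise let $u_{j+1}$ be the component orthogonal to $E_j$ of a candidate farthest from $E_j$.

Write $\sigma_j=|u_j|$. The final space $E_r$ is invariant, so it contains $W$. By construction,
$$\mathrm{dist}(z,E_j)\le\sigma_{j+1}\quad\text{for every candidate }z\text{ at stage }j<r.\tag{2}$$
This includes $j=0$, where the candidates are the elements of $G$. A candidate at stage $j\ge1$ is either a candidate at stage $j-1$ or of the form $M_{a,o}u_j$. Hence $\sigma_{j+1}\le B^2\sigma_j$.

The coordinate of a candidate $z$ on $u_l$ is at most $\mathrm{dist}(z,E_{l-1})/\sigma_l$ in absolute value. By (2), this is at most 1 if $z$ is a candidate at stage $l-1$. Otherwise $z=M_{a,o}u_i$ with $i\ge l$, and it is at most $B^2\sigma_i/\sigma_l\le B^{2d}$.

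By induction, $u_j$ is therefore a combination of vectors $M_wg$ with $|w|\le j-1$, whose coefficients have absolute sum at most $C$. Hence
$$|\alpha(u_j)|\le C\eta.\tag{3}$$

**Step 2: each direction costs a factor $n$.** For $0\le j<r$, put
$$\Lambda_j=\sup_{v\in W}\mathrm{dist}(v,E_j)/\sigma_{j+1}.$$
The coordinate of $v\in W$ on $u_{j+1}$ is at most $\Lambda_j$ in absolute value. By (1), $\Lambda_0\le B^2$. We claim that
$$\Lambda_j\le Cn\max_{i<j}\Lambda_i\qquad(1\le j<r).\tag{4}$$

Let $\Pi$ be the orthogonal projection on $E_j$, and put $N_{a,o}=(I-\Pi)M_{a,o}\Pi$. If $z$ has coordinates $z^1,\dots,z^j$ on $u_1,\dots,u_j$, then (2) gives
$$|N_{a,o}z|\le\sigma_{j+1}\sum_{i\le j}|z^i|.\tag{5}$$
For $i\le j$ we have $|z^i|\le|z|/\sigma_i\le B^{2d}|z|/\sigma_j$. So the operator norm of $N_{a,o}$ for $\|\cdot\|$ is at most $C_1\sigma_{j+1}/\sigma_j$, with $C_1=dB^{2d+2}$.

*Case 1: $|O|\,C_1\sigma_{j+1}/\sigma_j>1/n$.* Then
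$$\mathrm{dist}(v,E_j)\le\mathrm{dist}(v,E_{j-1})\le\Lambda_{j-1}\sigma_j\le Cn\Lambda_{j-1}\sigma_{j+1}.$$

*Case 2: $|O|\,C_1\sigma_{j+1}/\sigma_j\le1/n$.* The maps $\tilde M_{a,o}=M_{a,o}-N_{a,o}$ leave $E_j$ invariant and satisfy (1) with an extra factor $1+1/n$. By invariance, they satisfy the same inequality for the seminorm $\|z\|_j=\inf_{e\in E_j}\|z-e\|$.

Let $v=\sum_oM_{a,o}z_o\in W_{t+1}$ with $t<n$. Writing $M_{a,o}=\tilde M_{a,o}+N_{a,o}$ and applying (5) to $z_o\in W$ gives
$$\|v\|_j\le(1+1/n)\max_o\|z_o\|_j+C\sigma_{j+1}\max_{i<j}\Lambda_i.$$
The seminorm vanishes on $W_0$. Iterate at most $n$ times and use $(1+1/n)^n\le3$ and $\mathrm{dist}(v,E_j)\le B\|v\|_j$. This proves (4).

**Step 3: conclusion.** By (3), $|\alpha(v)|\le C\eta\sum_{j<r}\Lambda_j$. By (4), $\Lambda_j\le Cn^j$, which gives part 1. Under the hypothesis of part 2, (2) gives $\Lambda_1\le\rho$ when $r\ge2$. Then (4) gives $\Lambda_j\le C\rho n^{j-1}$ for $j\ge1$. ∎

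### C.2 Proof of Theorem 2

Let $E=\mathbb R^{2S}/\mathbb R\mathbf 1$, identified with $\mathbf 1^\perp$, so that $d=2S-1$. Let $\|z\|$ be the largest coordinate of $z$ minus the smallest.

The block-diagonal matrices $\mathrm{diag}(M_a,M'_a)$ are stochastic. They therefore act on $E$ and satisfy (1) with $|O|=1$. The form $\alpha=(\mu,-\mu')$ vanishes on $\mathbf 1$, so it is defined on $E$. Let $G$ consist of the class of $(\beta,\beta')$. Applying $M_w$ and then $\alpha$ to it gives $f(w)-f'(w)$, and Lemma 4(1) gives the inequality.

For optimality, use the second pair of Section C.3 with the single letter 1. The two systems differ by at most $\Delta((2S-2)/n)^{2S-2}$ on words of length at most $2S-2$. They differ by at least $\Delta2^{-(2S-2)}$ on the word of length $n-1$. ∎

### C.3 Three pairs of models

In this section, treatments are independent and uniform, $n\ge8S$, and $\varepsilon$ is small. Cut the times $t\ge1$ into *blocks*, each ending at a time with $X_t\ne1$. The *age* of $t$ is the number of earlier times in its block.

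**Lemma 5.** Consider two models in which the recorded values at times $t\le0$ are the same constants. Suppose that, given the treatments:

- the recorded values in different blocks are independent;
- at a time of age $k$, the KL divergence between the two laws of the recorded values, conditional on the earlier ones in the block, has expectation at most $\omega\,g(k)$ under the first model.

If $\sum_kg(k)2^{-k}\le C$ and some effect differs by more than $2\varepsilon$ between the models, then $T(n,\varepsilon)\ge c/\omega$.

*Proof.* Consider a record of $\ell$ steps starting at time $s$. We may assume $s\ge1$. Reveal all treatments, and extend the record back to the start of the block of $s$. This can only increase the divergence.

A given time has age $k$ with probability at most $2^{-k}$. A time $u<s$ is added only if $X_u=\dots=X_{s-1}=1$. This event has probability at most $2^{-(s-u)}$ and is independent of the age of $u$. By the chain rule, the divergence of the record is at most $C\omega(\ell+1)$. A design of size $T$ thus has divergence at most $2C\omega T$. ∎

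We use $\mathrm{KL}(\mathrm{Ber}(u),\mathrm{Ber}(u'))\le(u-u')^2/(u'(1-u'))$.

**First pair: recorded state, $\omega=\varepsilon^2n^{-S}$.** The states are $0,\dots,S-1$, with $L_0=0$ and $Y_t=\mathbf 1\{L_t=S-1\}$. A treatment other than 1 resets the state to 0. Under treatment 1, a state $i<S-1$ moves to $i+1$ with probability $1/n$, and state $S-1$ moves to 0 with probability $h/n$. Otherwise the state does not move.

Let $F(h)$ be the probability of $L_n=S-1$ under the plan of all ones. The transition matrix is affine in $h$, with derivative of norm $2/n$ for the maximum norm. Hence $|F''|\le4$ on $[0,1]$. Differentiating the matrix product at $h=0$ gives
$$F'(0)=-\frac1n\sum_{t=1}^nP(L_{t-1}=S-1)\,P(L_{n-t}\ne S-1),$$
where the probabilities are under the plan with $h=0$.

The second factor is at least $(1-1/n)^n\ge1/4$. For $t-1\ge n/2$, the first is
$$P\big(\mathrm{Bin}(t-1,1/n)\ge S-1\big)\ge\tfrac14(2S)^{-(S-1)}.$$
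So $F'(0)\le-c_S$ for some $c_S\in(0,1)$, and $F'\le-c_S/2$ on $[0,c_S/8]$. The values $h=c_S/16$ and $h'=h+6\varepsilon/c_S$ give effects at least $3\varepsilon$ apart.

The two models differ only in the transition from state $S-1$, where the divergence is at most $C\varepsilon^2/n$. At age $k$, the previous state is $S-1$ with probability at most $(k/n)^{S-1}$. Lemma 5 applies.

**Second pair: hidden state, single effect, $\omega=\varepsilon^2n^{-(4S-4)}$.** Put $\lambda=1-1/n$ and $D=2S-2$. The state $L_0$ is uniform on $\{0,\dots,S-1\}$.

Under treatment 1, $Y_t=0$. State 0 then stays put, while state $i\ge1$ stays with probability $\lambda^{j_i}$ and otherwise moves to 0. Under any other treatment, $Y_t$ is Bernoulli with parameter $b(L_{t-1})$, and $L_t$ is redrawn uniformly. At the end of a block of age $k$, the probability of $Y_t=1$ is
$$f(k)=b(0)+\frac1S\sum_{i=1}^{S-1}\big(b(i)-b(0)\big)\lambda^{j_ik}.$$
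Any function $\frac12+c_0+\sum_{i=1}^{S-1}c_i\lambda^{j_ik}$ with all $|c_i|\le1/(4S+4)$ arises in this way, with $b$ taking values in $[1/4,3/4]$.

Put $\Delta=3\cdot2^D\varepsilon$. For small $\varepsilon$ we can thus realize
$$f(k)=\frac12+\Delta\sum_{j=0}^{S-1}\binom Dj(-\lambda^k)^j,\qquad f'(k)=\frac12-\Delta\sum_{j=S}^{D}\binom Dj(-\lambda^k)^j.$$
Their difference is $\Delta(1-\lambda^k)^D\le\Delta(k/n)^D$. The divergence at age $k$ is therefore at most $C\varepsilon^2(k/n)^{2D}$.

Since $\lambda^{n-1}\le1/2$, the probabilities of $Y_n=1$ under the plan $(1,\dots,1,0)$ differ by at least $\Delta2^{-D}=3\varepsilon$. Lemma 5 applies.

**Third pair: hidden state, joint effect, $\omega=\varepsilon^2n^{-(4S-3)}$.** Now put $D=2S-1$. Each state $i$ has a weight $\mu_i>0$ and a rate $r_i\in(1,2)$, and $L_0$ has law $\mu$.

Under treatment 1, with probability $r_i/n$ we set $Y_t=1$ and redraw the state from $\mu$. Otherwise $Y_t=0$ and the state stays. Any other treatment sets $Y_t=0$ and redraws the state. Under the plan of all ones, the probability of $Y_1=\dots=Y_k=0$ is
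$$s(k)=\sum_i\mu_i(1-r_i/n)^k.$$

Fix positive weights and distinct rates, independently of $n$. The map from weights and rates to the moments $\sum_i\mu_ir_i^j$, $0\le j\le D$, has an invertible Jacobian, namely a confluent Vandermonde matrix with rescaled columns. For every small $\Delta>0$, there is thus a second model with the same moments of orders $0,\dots,D-1$ and a moment of order $D$ larger by $\Delta$.

The two mixing measures are supported on a common set of $D+1$ points of $[1,2]$. Interpolate a smooth function $\phi$ at these points by a polynomial of degree at most $D$. The integrals of $\phi$ under the two measures differ by $\Delta$ times the coefficient of degree $D$. This coefficient is a divided difference, equal to $\phi^{(D)}(\xi)/D!$ for some $\xi\in[1,2]$. Taking $\phi(r)=(1-r/n)^k$ gives
$$|s(k)-s'(k)|\le\Delta(k/n)^D,\qquad|s(n)-s'(n)|\ge\Delta D^{-D}/16.$$
With $\Delta=48D^D\varepsilon$, the joint effects are at least $3\varepsilon$ apart.

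Suppose that $j$ steps have elapsed since the last redraw. This number is determined by the records of the block and is at most the age $k$. Under treatment 1, the conditional probability of $Y_t=1$ is
$$h_j=\frac{s(j)-s(j+1)}{s(j)}\in[1/n,2/n].$$
Since $s(j)\ge(3/4)^j$, we get $|h_j-h'_j|\le3\Delta((j+1)/n)^D(4/3)^j$. The divergence at age $k$ is thus at most
$$12\Delta^2n^{1-2D}(k+1)^{2D}(16/9)^k.$$
As $16/9<2$ and $2D-1=4S-3$, Lemma 5 applies.

### C.4 Proof of Theorem 3

Part 1 follows from Theorem 1.

For part 2, note that $\mathrm{Pa}(A)\subseteq A\cup\mathbf X$. Under a sustained plan, the last $\gamma$ values of the series in $A\cup\mathbf X$ thus form a Markov chain with $S$ states. By Assumption 2, its transition matrix depends only on the current treatment values. So every model defines a system with $S$ states, whatever its FTCG, whose values are the sustained effects.

Let $P$ and $P'$ be the laws of a record of times $1-\gamma,\dots,2S-2$ in two models. By Lemma 2, their effects of horizon at most $2S-2$ differ by at most $C\,H(P,P')$. The same holds for the empty word, whose value is $P(Y_0=y)$. By Theorem 2, their effects of horizon $n$ differ by at most $Cn^{2S-2}H(P,P')$. Lemma 1 gives the upper bound.

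For the lower bound, embed the first pair of Section C.3, with $q$ states, by Lemma 3. The effect is the probability of $Y_n=q-1$. The copies and the other treatments carry no further information. ∎

### C.5 Proof of Theorem 4

We use the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7). If $\phi$ and $\psi$ are continuous semialgebraic functions on a compact semialgebraic set, and $\psi$ vanishes wherever $\phi$ does, then $|\psi|\le C|\phi|^a$ for some $C,a>0$.

Put $S=q^{\gamma p}$ and $k=2S-1$. We first check that two models with the same law $P^k$ for a record of times $1-\gamma,\dots,k$ have the same observed law at all times.

Use the last $\gamma$ values of all series as the state. Let $M_o$ be the block-diagonal matrix, with one block per model, of the probabilities of a transition that produces the observed values $o$. These matrices are nonnegative and their sum is stochastic, so (1) holds for the maximum norm. Take $G=\{\mathbf 1\}$, and let $\alpha$ be $(\mu,-\mu')$ restricted to the initial windows with given observed values. Then $\eta=0$. Lemma 4 gives $\alpha(M_w\mathbf 1)=0$ for all $w$, as required.

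Under Assumption 2 there are finitely many FTCGs. Fix an ordered pair of them. The corresponding pairs $(\theta,\theta')$ of initial laws and mechanisms form a compact polytope. Let $\phi=\|P^k_\theta-P^k_{\theta'}\|_1$, and let $\mathcal Z$ be its zero set.

Suppose that $\mathcal Z$ is nonempty. By the Łojasiewicz inequality, $(\theta,\theta')$ is within distance $C\phi^a$ of some $(\theta_0,\theta'_0)\in\mathcal Z$. An identifiable effect $f$ of horizon $n$ satisfies $f(\theta_0)=f(\theta_0')$. Coupling the initial window and the at most $pn$ mechanisms shows that $f$ is $Cn$-Lipschitz in the parameters. Therefore
$$|f(\theta)-f(\theta')|\le Cn\,\phi^a.$$

If $\mathcal Z$ is empty, $\phi$ is bounded below and the same inequality holds with a larger $C$. The constants do not depend on the effect, and can be chosen common to all pairs of FTCGs. Lemma 1 concludes, with $c=2/a$. ∎

### C.6 Proof of Theorem 5

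The lower bounds are given by the three pairs of Section C.3. The first pair covers both entries for a recorded state.

For the upper bounds, take two models and let $\mathsf H$ be the Hellinger distance between the laws of their records up to time $2S$. By Lemma 1, it suffices to bound the difference of effects by

- $Cn^{S/2}\mathsf H$ for a recorded state;
- $Cn^{2S-2}\mathsf H$ for a hidden state and a single effect;
- $Cn^{2S-3/2}\mathsf H$ for a hidden state and a joint effect.

Randomized policies are mixtures of deterministic ones, so we only consider the latter.

Let $e$ be an event on the record, and let $\nu,\nu'$ be the conditional laws given $e$ of some recorded variables. The triangle inequality and the contraction of $H$ under marginalization give
$$\sqrt{P(e)}\,H(\nu,\nu')\le\big\|\sqrt{P(e)\nu}-\sqrt{P'(e)\nu'}\big\|_2+\big|\sqrt{P(e)}-\sqrt{P'(e)}\big|\le2\mathsf H.\tag{6}$$
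If $P'(e)=0$, this holds for any choice of $\nu'$.

**Recorded state.** Let $M_x$ be the transition matrix of $L$ under treatment $x$. For a state $l$, let $w(l)$ be the maximum of
$$\mu(l_0)\prod_{i=1}^jM_{x_i}(l_{i-1},l_i)$$
over treatments $x_i$ and sequences of distinct states $l_0,\dots,l_j=l$. Necessarily $j\le S-1$.

Erasing the loops of a trajectory that ends at $l$ leaves such a sequence, whose transitions occur at increasing times. Under any policy, a given sequence occurs at given times with probability at most $w(l)$, by successive conditioning. A union bound gives
$$P(L_t=l)\le Cn^{S-1}w(l)\qquad(t\le n).$$

In the data, following a maximizing sequence and then receiving treatment $x$ has probability at least $\delta^Sw(l)$. Put $h(l,x)=H(\kappa(\cdot\mid l,x),\kappa'(\cdot\mid l,x))$. By (6), $w(l)\,h(l,x)^2\le C\mathsf H^2$.

Let $\bar P$ be the law, under the policy, of the model with initial law $(\mu+\mu')/2$ and kernel $(\kappa+\kappa')/2$. For any laws $\nu,\nu'$, bounding KL by $\chi^2$ gives $\mathrm{KL}(\nu,(\nu+\nu')/2)\le H(\nu,\nu')^2$. By the chain rule, the divergence from the first model under the policy to $\bar P$ is at most
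$$H(\mu,\mu')^2+\sum_{t\le n}\mathbb E\,h(L_{t-1},X_t)^2\le Cn^S\mathsf H^2.$$
The same bound holds for the second model. Pinsker's inequality and the triangle inequality give the bound $Cn^{S/2}\mathsf H$.

**Hidden state: short words.** Put $M_{x,y}(l,l')=\kappa(l',y\mid l,x)$. For $w=(x_1,y_1)\cdots(x_k,y_k)$, let $Q(w)=\mu M_w\mathbf 1$. This is the probability of $y_1,\dots,y_k$ under the plan $x_1,\dots,x_k$.

Let $e_t$ be the event that the record begins with $x_1,y_1,\dots,x_t$, and let $c_t=P(Y_t=y_t\mid e_t)$. Treatments depend only on the recorded past. Hence $Q(w)=c_1\cdots c_k$ and $P(e_t)\ge\delta^tc_1\cdots c_{t-1}$. If some $c_t$ is undefined, an earlier factor vanishes and we may choose it freely. Telescoping and (6) give, for $k\le2S$,
$$\big|\sqrt{Q(w)}-\sqrt{Q'(w)}\big|\le\sum_{t\le k}\sqrt{c_1\cdots c_{t-1}}\,\big|\sqrt{c_t}-\sqrt{c'_t}\big|\le C\mathsf H.\tag{7}$$

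**Hidden state: single effects.** Apply Theorem 2 with the matrices $\sum_{y'}M_{x,y'}$ and the vector $M_{x_n,y}\mathbf 1$. The values on words of length at most $2S-2$ are sums of boundedly many $Q(w)$ with $|w|\le2S-1$. By (7), they differ by at most $C\mathsf H$. This gives $Cn^{2S-2}\mathsf H$.

**Hidden state: joint effects.** Now let $M_{x,y}$ denote the block-diagonal matrix of the two models on $E=\mathbb R^{2S}$. Condition (1) holds for the maximum norm, with $a=x$ and $o=y$. Take $\beta=\mathbf 1$ and $\alpha=(\mu,-\mu')$.

By backward recursion, the elements of $W_t$ are the vectors that list, for each of the $2S$ starting states, the expectation of a $[-1,1]$-valued function of $t$ steps under a deterministic policy. The difference of a joint effect between the two models is thus $\alpha(v)$ for some $v\in W_n$.

Let $m_{x,y}$ be the largest entry of $M_{x,y}\mathbf 1$. Let $G$ consist of $\mathbf 1$ and the vectors
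$$g_{x,y}=M_{x,y}\mathbf 1/\sqrt{m_{x,y}}\qquad(m_{x,y}>0).$$
Their entries lie in $[0,1]$, so $\mathbf 1$ has the largest norm.

If a word $w'$ ends with $(x,y)$, then $Q(w')$ and $Q'(w')$ are at most $m_{x,y}$. So
$$\frac{|Q(w')-Q'(w')|}{\sqrt{m_{x,y}}}\le2\big|\sqrt{Q(w')}-\sqrt{Q'(w')}\big|.$$
By (7), $\eta\le C\mathsf H$.

It remains to check the hypothesis of Lemma 4(2). Put $\tau=\max_{g\in G}\mathrm{dist}(g,\mathbb R\mathbf 1)$. From any starting state and after any history, the probability of $y$ under treatment $x$ lies between the smallest entry $\underline m$ of $M_{x,y}\mathbf 1$ and $m_{x,y}$. If $m_{x,y}>0$, the square roots of two such probabilities differ by at most
$$\sqrt{m_{x,y}}-\sqrt{\underline m}\le\frac{m_{x,y}-\underline m}{\sqrt{m_{x,y}}}\le2\tau.$$
The one-step laws from any two starting states are thus at squared Hellinger distance at most $4q\tau^2$.

The affinity $1-H^2/2$ of the laws of $t\le n$ steps is at least the $t$-th power of the least one-step affinity. These laws are therefore at Hellinger distance at most $2\sqrt{qn}\,\tau$. Any two entries of $v\in W$ then differ by at most $4\sqrt{qn}\,\tau$, so $\mathrm{dist}(v,\mathbb R\mathbf 1)\le C\sqrt n\,\tau$.

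Lemma 4(2), with $d=2S$ and $\rho=C\sqrt n$, gives $|\alpha(v)|\le Cn^{2S-3/2}\mathsf H$.

All three bounds are uniform over the effects, so they hold simultaneously on the event of Lemma 1. ∎
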